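\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\SMC}{SMC}

\title{The Price of Self-Realization: Sample Complexity of Multicalibration for Arbitrary Analytic Properties}
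\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A forecast of a statistical property is calibrated if it realizes itself: the outcomes of the instances that receive the forecast $\gamma$ have property value $\gamma$. Existing theory multicalibrates properties with convex level sets, and handles other properties by calibrating them jointly with auxiliary ones. We determine what a property costs on its own.
Let $\Gamma$ be any non-constant analytic function of finitely many expectations, real- or vector-valued. We prove that swap multicalibration of $\Gamma$ to error $\eps$, against polynomially many groups, has minimax sample complexity $\eps^{-(2+\kappa)+o(1)}$. The rational number $\kappa$, which we call the \emph{calibration dimension}, measures the volume of convex sets on which $\Gamma$ is almost constant. For real-valued properties $\kappa=1+\rho/2$, where $\rho$ is the number of nonzero principal curvatures of a typical level set.
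We prove the same rate for ordinary multicalibration when $\Gamma$ has convex level sets or is a Bayes risk. Thus the variance has exponent $7/2$, strictly between the exponent $3$ of the mean and the exponent $4$ of the mean--variance pair. The entropy of $K$ classes has exponent $2+K/2$. The method also gives exponent $7/2$ for conditional value at risk under bounded densities.
\end{abstract}

\section{Introduction}
Forecasters seldom announce a whole distribution. They announce a mean, a variance, a measure of tail risk, or the loss they expect to incur. \citet{derr} sort the notions of calibration for such forecasts by their purpose, and single out \emph{self-realization} as one of two central accounts. Its formal expression is $\Gamma$-calibration \citep{gneiting,noarov}: conditional on the forecast being $\gamma$, the property $\Gamma$ of the outcome distribution should be $\gamma$. When this is demanded inside every member of a family of groups, one speaks of multicalibration \citep{hebert}.

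The present understanding of $\Gamma$-calibration is a dichotomy. \citet{noarov} show that the true property predictor is always calibrated exactly when $\Gamma$ has convex level sets. For continuous real-valued properties this amounts to elicitability, under mild conditions \citep{steinwart}. Variances, entropies and most other Bayes risks fail the test. The usual remedy is to calibrate them together with further properties \citep{jung,noarov,lu}, and each added coordinate multiplies the number of forecast values by $1/\eps$. The dichotomy does not say how much of this cost is necessary. So we ask: \textbf{How much data does it take to make the forecasts of a given property realize themselves?}

We answer the question for properties that are analytic functions of finitely many expectations. The class includes every analytic property on a finite outcome set. We assume neither elicitability nor identifiability nor convex level sets, and we allow critical points and vector values. Our results are the following.
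\begin{enumerate}
    \item We attach to every such $\Gamma$ a rational number $\kappa$, and show that swap multicalibration has minimax sample complexity $\eps^{-(2+\kappa)+o(1)}$ (Theorem~\ref{thm:main}).
    \item We relate $\kappa$ to the curvature of the level sets (Theorem~\ref{thm:curv}). For a real-valued property every curved direction adds exactly $1/2$ to the exponent. A property of rank $d$ with convex level sets has $\kappa=d$.
    \item For ordinary multicalibration we prove a lower bound that matches for properties with convex level sets and for Bayes risks (Corollaries~\ref{cor:flat} and~\ref{cor:bayes}). The dichotomy becomes a gap in sample complexity. A real-valued property without critical points has exponent $3$ if its level sets are convex, and at least $7/2$ otherwise.
    \item We settle the exponent of conditional value at risk under bounded densities, although it is not a function of finitely many expectations (Corollary~\ref{cor:cvar}).
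\end{enumerate}

The closest earlier work is that of \citet{collina}. They prove the rate $\widetilde\Theta(\eps^{-3})$ for the mean and for regular elicitable real-valued properties, and their lower bound needs fewer groups than ours. \citet{lu} study the joint multicalibration of multilevel properties. Swap multicalibration is due to \citet{gopalan}, and \citet{hu} give algorithms for it in the elicitable case. \citet{finocchiaro} connect approximate $\Gamma$-calibration of discrete properties with elicitation complexity in the sense of \citet{frongillo}. In these works the whole calibrated forecast has convex level sets. We know of no earlier optimal rate for a property that lacks them.

Our learning algorithm is a standard one, and its input is a cover of the distributions by convex sets on which $\Gamma$ is almost constant. The new work lies in constructing an optimal cover (Section~\ref{sec:volume}) and in showing that no predictor avoids paying for its cells (Section~\ref{sec:lower}). Cells of width $\sqrt\eps$ are familiar from the approximation of convex bodies \citep{dudley} and from swap regret \citep{fishelson}. Other borrowed ideas are credited where they are used. Table~\ref{tab} collects examples.

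\section{The Variance as a Motivating Example}
\label{sec:example}
Let the outcome lie in $[0,1]$. \citet{jung} consider two equally likely inputs with deterministic outcomes $0$ and $1$. The true conditional variance is $0$ at both, but the pooled outcomes have variance $1/4$. So the true predictor is badly calibrated. On the other hand, the predictor that says $0$ at the first input and $10^{-9}$ at the second is calibrated up to $10^{-9}$.

Approximate self-realization is therefore possible, provided that the forecaster keeps suitable instances apart. She may use slightly different values, or she may attach an auxiliary label such as a mean forecast. The two devices are equivalent, since finitely many labels can be encoded by arbitrarily small perturbations of the values. In particular, our lower bounds apply to every scheme that calibrates a property jointly with others.

Keeping instances apart costs data, because every forecast value has to be supported by its own observations. By the law of total variance, pooling instances whose means differ by at most $\sqrt\eps$ adds at most $\eps$ to the variance. It is thus enough to resolve the variance to accuracy $\eps$ and the mean to accuracy $\sqrt\eps$. This gives $\eps^{-3/2}$ cells. At $\eps^{-2}$ observations per cell we arrive at $\eps^{-7/2}$. We will show that this count is optimal, and that an analogous count is optimal for every analytic property.

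\section{Formal Setup}
\label{sec:setup}

\paragraph{Data and Properties}
Let $\X$ and $\Y$ be measurable spaces of inputs and outcomes. Let $\cP$ be a set of distributions on $\Y$ that is closed under mixtures. A distribution $D$ on $\X\times\Y$ is \emph{regular} if all conditional distributions $D_{Y|X=x}$ lie in $\cP$. A \emph{property} is a map $\Gamma\colon\cP\to\R^l$. Norms are Euclidean norms or the induced operator norms, and $B$ is the closed unit ball of $\R^k$.

\begin{definition}[Analytic Property]
Let $\phi\colon\Y\to\R^k$ be bounded and measurable. Let $M\subseteq\operatorname{conv}\phi(\Y)$ be compact, convex and semialgebraic, with nonempty interior. Let $F$ be an $\R^l$-valued map that is real-analytic near $M$ and not constant on $M$. Then
\[
\Gamma(P)=F(\E_P[\phi(Y)]),\qquad P\in\cP=\{P\colon\E_P[\phi(Y)]\in M\},
\]
is an \emph{analytic property}. We call $\E_P[\phi(Y)]$ the \emph{moment vector} of $P$.
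\end{definition}
For $K$ outcomes one may take $k=K-1$ and let $\phi$ list class indicators. Then $M$ is the probability simplex, or a part of it that avoids the singularities of $F$.

\paragraph{Calibration Errors}
A \emph{predictor} $f$ is a possibly randomized map from $\X$ to a finite subset of $\R^l$. Its randomness is independent of the data. A \emph{group} is a measurable set $g\subseteq\X$.

\begin{definition}[Multicalibration and Its Sample Complexity]
For a value $\gamma$ of $f$ and a group $g$ put
\[
\err(\gamma,g)=D\big(f(X)=\gamma,\,X\in g\big)\,\big\|\Gamma(D_{Y|f(X)=\gamma,X\in g})-\gamma\big\|,
\]
which is zero if the event is null. The \emph{ordinary} and the \emph{swap} multicalibration error on a finite family $\cG$ of groups are
\[
\MC(f)=\max_{g\in\cG}\sum_\gamma\err(\gamma,g),\qquad \SMC(f)=\sum_\gamma\max_{g\in\cG}\err(\gamma,g).
\]
Let $n_\Gamma(\eps,G)$ be the least $n$ such that, for every $\X$ and every $\cG$ with $|\cG|\le G$, some learner achieves the following. Given $n$ independent samples from any regular $D$, it returns with probability at least $2/3$ a predictor with $\MC(f)\le\eps$. Define $n^{\rm swap}_\Gamma(\eps,G)$ in the same way using $\SMC$.
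\end{definition}
Clearly $n_\Gamma\le n_\Gamma^{\rm swap}$. Throughout, $\eps$ is sufficiently small and $L=\log(1/\eps)$. The positive constants $c,C$ may depend on $\Gamma$ and may change from line to line.

\paragraph{Calibration Dimension}
Fix $r\in(0,1]$ so small that $F$ extends to a holomorphic Lipschitz map on the $3r$-neighborhood of $M$ in $\C^k$. For $p\in M$ let
\[
v(p,\eps)=\sup\big\{|\det A|\colon A\in\R^{k\times k},\ \|A\|\le r,\ \|F(p+At)-F(p)\|\le\eps\text{ for all }t\in B\big\}.
\]
Up to normalization, this is the largest volume of a small ellipsoid around $p$ on which $F$ moves by at most $\eps$. Shrinking $r$ changes it by at most a constant factor. The function $\eps\mapsto\inf_{p\in M}v(p,\eps)$ is at least $c\eps^k$, and it is globally subanalytic. Every positive globally subanalytic function is asymptotic at $0$ to a multiple of a rational power \citep{dries}. This justifies the next definition.

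\begin{definition}[Calibration Dimension]
The \emph{calibration dimension} of $\Gamma$ is the rational number $\kappa\le k$ with $c\,\eps^\kappa\le\inf_{p\in M}v(p,\eps)\le C\eps^{\kappa}$.
\end{definition}

\begin{theorem}[Calibration Dimension Determines Sample Complexity]
\label{thm:main}
Let $\Gamma$ be an analytic property. There is $b_0$, depending only on $k$, such that for every fixed $b\ge b_0$,
\[
n_\Gamma^{\rm swap}(\eps,\eps^{-b})=\eps^{-(2+\kappa)+o(1)}\qquad\text{as }\eps\to0 .
\]
For an arbitrary number $G$ of groups, $n_\Gamma^{\rm swap}(\eps,G)\le\eps^{-(2+\kappa)}\exp(CL^{2/3})\log(2G)$.
\end{theorem}

\paragraph{Curvature}
Let $d\ge1$ be the maximal rank of the derivative $F'$ on $M$. At an interior point $p$ of rank $d$, the level set of $F$ is locally a manifold with tangent space $T_p=\ker F'(p)$. Its curvature is described by the symmetric forms
\[
Q_{p,\lambda}(u,w)=\langle\lambda,F''(p)[u,w]\rangle,\qquad u,w\in T_p,\quad\lambda\in\R^l .
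\]
Let $N_p\subseteq T_p$ be their common kernel. Taking maxima over all such $p$ and $\lambda$, we define three integers $\rho_+\le\rho\le\rho^*$:
\begin{itemize}
    \item $\rho_+$ is the largest dimension of a subspace on which $Q_{p,\lambda}$ is positive definite;
    \item $\rho$ is the largest rank of $Q_{p,\lambda}$;
    \item $\rho^*$ is the largest value of $\dim T_p-\dim N_p$.
\end{itemize}
For a real-valued property, $d=1$ and $\rho=\rho^*$ counts nonzero principal curvatures.

\begin{theorem}[Curvature and the Exponent]
\label{thm:curv}
Every analytic property satisfies $d+\rho/2\le\kappa\le d+\rho^*/2$. In particular $\kappa=1+\rho/2$ if it is real-valued. Moreover, for every fixed $b\ge k+1$,
\[
n_\Gamma(\eps,\eps^{-b})\ge\eps^{-(2+d+\rho_+/2)+o(1)}.
\]
\end{theorem}
We say that a sample complexity has \emph{exponent} $a$ if it equals $\eps^{-a+o(1)}$ at $G=\eps^{-b}$ for all large $b$.

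\section{Small Covers Imply Multicalibration}
\label{sec:upper}
We first turn a cover into a learner. The argument is the online minimax method of \citet{lee} followed by an online-to-batch conversion, as in \citet{collina}. It does not need analyticity.

\begin{proposition}[Learning from a Cover]
\label{prop:upper}
Let $\Gamma\colon\cP\to\R^l$ be a property and $\cP=\cP_1\cup\dots\cup\cP_N$. Suppose that for each $i$ there are a value $\gamma_i$ and a set $\Psi_i$ of at most $H$ measurable functions $\Y\to[-C,C]$ such that
\begin{enumerate}
    \item[(i)] $\E_P[\psi]\le0$ for all $P\in\cP_i$ and $\psi\in\Psi_i$;
    \item[(ii)] $\|\Gamma(P)-\gamma_i\|\le C\eps+\max_{\psi\in\Psi_i}\E_P[\psi]$ for all $P\in\cP$.
\end{enumerate}
Then $O(N\eps^{-2}\log(2GH))$ samples suffice to reach $\SMC(f)=O(\eps)$ on any $G$ groups, with probability at least $2/3$.
\end{proposition}
\begin{proof}
Move the $\gamma_i$ by at most $\eps$ so that they are distinct. A \emph{test} $T$ is a choice of $g_i\in\cG$ and $\psi_i\in\Psi_i$ for each $i$. There are at most $(GH)^N$ tests. If $f$ outputs $\gamma_i$ at $x$ with probability $f_i(x)$, put
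\[
T(f;x,y)=\sum_if_i(x)\,\mathbf 1[x\in g_i]\,\psi_i(y).
\]
Applying (ii) to the conditional distributions gives $\SMC(f)\le O(\eps)+\max_T\E_D[T(f;X,Y)]$.

Process the samples in order, and run exponential weights over the tests with gains $T(f^t;X_t,Y_t)$. The predictor $f^t$ is chosen from the current weights $w_t$ as follows. Fix $x$. The vectors
\[
\big(\E_{T\sim w_t}\big[\mathbf 1[x\in g_i]\,\E_P[\psi_i]\big]\big)_{i\le N},\qquad P\in\cP,
\]
form a convex set, which misses the open positive orthant by (i). Hence some probability vector $f^t(x)$ has a nonpositive inner product with all of them. It can be chosen to depend only on the group memberships of $x$. By regularity, $\E_{T\sim w_t}\E_D[T(f^t;X,Y)]\le0$.

Exponential weights has regret $O(\sqrt{nN\log(2GH)})$ over $n$ rounds \citep{cesa}. Apply Azuma's inequality to the gains of the algorithm and of each test, and take a union bound. With probability at least $2/3$,
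\[
\max_T\frac1n\sum_{t\le n}\E_D[T(f^t;X,Y)]=O\Big(\sqrt{N\log(2GH)/n}\Big).
\]
Tests are linear in $f$, so the learner may return the average of the $f^t$.
\end{proof}

\begin{corollary}[Convex Covers Suffice]
\label{cor:upper}
Let $\Gamma$ be analytic. Suppose $M$ is the union of compact convex sets $M_1,\dots,M_N$, with $\|F-\gamma_i\|\le\eps$ on $M_i$. Then $n^{\rm swap}_\Gamma(C\eps,G)\le CN\eps^{-2}\log(G/\eps)$.
\end{corollary}
\begin{proof}
Let $h_i(a)=\max_{q\in M_i}\langle a,q\rangle$, and let $C_0$ be a Lipschitz constant of $F$. For $q\in M$,
\[
\|F(q)-\gamma_i\|\le\eps+C_0\dist(q,M_i)=\eps+C_0\max_{a\in B}\big(\langle a,q\rangle-h_i(a)\big).
\]
Let $\cP_i$ be the distributions with moment vector in $M_i$. Let $\Psi_i$ consist of the functions $C_0(\langle a,\phi\rangle-h_i(a))$, with $a$ in an $\eps$-net of $B$ of size at most $(3/\eps)^k$. Now apply Proposition~\ref{prop:upper}.
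\end{proof}

\section{Volume Determines the Size of a Cover}
\label{sec:volume}
Every point of $M$ is the center of a suitable ellipsoid of volume at least $c\eps^\kappa$. This alone does not give a cover by about $\eps^{-\kappa}$ of them. Thin ellipsoids in different directions can overlap heavily, and their shapes can vary quickly near the degenerate points of $F$. We overcome this by selecting one ellipsoid at each point in such a way that ellipsoids with a typical point in common have almost the same shape. The selection is made in complex space, where the maximum principle is available.

\subsection{Optimal Ellipsoids Obey a Maximum Principle}
Let $\Omega$ be the open $r$-neighborhood of $M$ in $\C^k$. For $p\in\Omega$ and a complex matrix $A$ with $\|A\|\le r$ put
\[
\omega(p,A)=\sup\{\|F(p+At)-F(p)\|\colon t\in\C^k,\ \|t\|\le1\}.
\]
For real $p$ and $A$, let $\omega_\R(p,A)$ be the same supremum over real $t$. The Schwarz lemma gives $\omega(p,\lambda A)\le\lambda\,\omega(p,A)$ for $\lambda\in[0,1]$. If $p\in M$ and $\|t\|\le1/2$, the triangle inequality gives $\omega(p+At,A/2)\le2\omega(p,A)$. Therefore
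\begin{equation}
\label{eq:recenter}
\omega(p+At,A/4)\le\omega(p,A)\qquad(p\in M,\ t\in\C^k,\ \|t\|\le1/2).
\end{equation}
Two lemmas of a classical kind let us pass between real and complex space. Both are proved in Appendix~\ref{app}.

\begin{lemma}[Bernstein Inequality]
\label{lem:bernstein}
If $r$ is small enough, then $\omega(p,A)\le C\lambda^{-C}\omega_\R(p,\lambda A)$ for all $p\in M$, all real $A$ with $\|A\|\le r$, and all $\lambda\in(0,1]$.
\end{lemma}

\begin{lemma}[Real Averages]
\label{lem:average}
Let $h\ge0$ be continuous on the polydisc $\{z\in\C^k\colon\max_i|z_i|<3\}$ and superharmonic in each variable. Then the mean of $h$ over $[-1,1]^k$ is at most $C_k\,h(\zeta)$ for every $\zeta$ with $\max_i|\zeta_i|\le1$.
\end{lemma}

We fix $r$ as in Lemma~\ref{lem:bernstein}. Call an invertible complex matrix $A$ \emph{admissible at $p$} if $\|A\|\le r$ and $\omega(p,A)\le\eps$. Let $x_1\ge\dots\ge x_k\ge0$ be the logarithms of the singular values of $A^{-1}$. For $0\le\tau\le1/L$ define
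\[
J_\tau(A)=\sum_i(x_i+\tau x_i^2),\qquad U_\tau(p)=\min\{J_\tau(A)\colon A\text{ admissible at }p\}.
\]
Thus $J_0(A)=-\log|\det A|$, and the quadratic term breaks ties between ellipsoids of similar volume. Admissibility and $J_\tau$ depend only on $AA^*$.

The matrix $c\eps I$ is admissible everywhere. Hence the minimum is attained, and
\begin{equation}
\label{eq:U}
0\le U_0\le U_\tau\le U_0+\tau U_0^2\le CL\qquad\text{on }\Omega .
\end{equation}
The function $U_\tau$ is lower semicontinuous by compactness. It is upper semicontinuous because, if $A$ is admissible at $p$ and $0<\lambda<1$, then $\lambda A$ is admissible near $p$.

We measure the difference between two shapes by $\Delta(A,A')$, the Euclidean norm of the vector of logarithms of the singular values of $A^{-1}A'$.

\begin{lemma}[Nearly Optimal Ellipsoids Have Nearly the Same Shape]
\label{lem:shape}
\leavevmode
\begin{enumerate}
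    \item[(a)] If $A,A'$ are admissible at $p$ and $J_\tau(A),J_\tau(A')\le U_\tau(p)+a$, then $\tau\Delta(A,A')^2\le4a$.
    \item[(b)] For $p\in M$ the minimum $U_\tau(p)$ is attained at a real matrix, and $|U_0(p)+\log v(p,\eps)|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the polar decomposition, $A^{-1}A'$ is $e^{H}$ times a unitary matrix, with $H$ Hermitian. The matrices $Ae^{zH}$ are bounded on the strip $0\le\operatorname{Re}z\le1$ and admissible on its boundary. Apply the three-lines theorem first to $Ae^{zH}$, and then to $F(p+Ae^{zH}t)-F(p)$ for each $t$ with $\|t\|\le1$. It follows that $A''=Ae^{H/2}$ is admissible.

The matrix $A''A''^*$ is the geometric mean of $AA^*$ and $A'A'^*$, that is, their midpoint in the Riemannian metric on positive definite matrices. Their distance in this metric is $2\Delta(A,A')$. The semi-parallelogram law \citep[Chapter~6]{bhatia} states that
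\[
\Delta(I,A'')^2\le\tfrac12\Delta(I,A)^2+\tfrac12\Delta(I,A')^2-\tfrac14\Delta(A,A')^2 .
\]
We have $J_\tau=J_0+\tau\Delta(I,\cdot)^2$, and $J_0(A'')$ is the average of $J_0(A)$ and $J_0(A')$. So
\begin{equation}
\label{eq:mid}
U_\tau(p)\le J_\tau(A'')\le\tfrac12J_\tau(A)+\tfrac12J_\tau(A')-\tfrac\tau4\Delta(A,A')^2,
\end{equation}
which proves (a).

For real $p$, the complex conjugate $\bar A$ of a minimizer $A$ is a minimizer. The geometric mean is symmetric in its arguments, so for $A'=\bar A$ it is a real matrix. Its positive square root is a real minimizer by \eqref{eq:mid}. This gives $U_0(p)\ge-\log v(p,\eps)$. Conversely, if an invertible $A$ competes in the definition of $v(p,\eps)$, then $A/C$ is admissible by Lemma~\ref{lem:bernstein} and the Schwarz lemma.
\end{proof}

The next lemma is in the spirit of the minimum principle of \citet{kiselman}. Its proof interpolates ellipsoids over a disc, as in \citet{coifman}. We use the factorization theorem of \citet{wiener} in the following form. Let $S$ be a measurable Hermitian matrix function on the unit circle, with eigenvalues between two positive constants. Then there is a bounded holomorphic matrix function $A$ on the unit disc, with bounded inverse, whose radial limits satisfy $AA^*=S$ almost everywhere.

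\begin{lemma}[The Optimal Cost is Plurisubharmonic]
\label{lem:psh}
The restriction of $U_\tau$ to any complex line is subharmonic.
\end{lemma}
\begin{proof}
Let $p(z)=p+zw$, $|z|\le1$, be a disc in $\Omega$, and let $a>0$. By the continuity argument above and compactness, there is a piecewise constant family $A_\zeta$, $|\zeta|=1$, such that $A_\zeta$ is admissible at $p(\zeta)$ and $J_\tau(A_\zeta)\le U_\tau(p(\zeta))+a$. Let $A(z)$ be the holomorphic factor of $A_\zeta A_\zeta^*$.

By the maximum principle $\|A(z)\|\le r$. For $\|t\|\le1$, the function $F(p(z)+A(z)t)-F(p(z))$ is bounded and holomorphic, with boundary values of norm at most $\eps$. So $A(0)$ is admissible at $p$.

For each $j$, the sum $x_1+\dots+x_j=\log\|\wedge^jA(z)^{-1}\|$ is bounded and subharmonic in $z$. Hence the vector $(x_i)$ at $z=0$ is weakly majorized by its mean over the circle. The function $x+\tau x^2$ is convex and increasing on $[0,\infty)$. The inequality for weak majorization and then Jensen's inequality show that $J_\tau(A(0))$ is at most the mean of $J_\tau(A_\zeta)$. Thus $U_\tau(p)$ is at most the mean of $U_\tau(p(\zeta))$ plus $a$. Let $a\to0$.
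\end{proof}

\subsection{Large Ellipsoids Imply a Small Cover}

\begin{proposition}[Optimal Cover]
\label{prop:cover}
The set $M$ is covered by at most $\eps^{-\kappa}\exp(CL^{2/3})$ ellipsoids, on each of which $F$ stays within $\eps$ of its value at the center.
\end{proposition}
\begin{proof}
Take $\tau=L^{-4/3}$. For $p\in M$ let $A_p$ be a real minimizer of $J_\tau$. By \eqref{eq:U} and Lemma~\ref{lem:shape}(b),
\[
|\det A_p|\ge e^{-U_\tau(p)}\ge\eps^\kappa\exp(-CL^{2/3}).
\]
By \eqref{eq:recenter}, $A_p/4$ is admissible at $p+A_pt$ for all complex $t$ with $\|t\|\le1/2$. Therefore
\[
h(z)=J_\tau(A_p/4)-U_\tau\big(p+A_pz/(6\sqrt k)\big)
\]
is nonnegative on the polydisc of radius $3$. It is superharmonic in each variable by Lemma~\ref{lem:psh}. Also $h(0)=J_\tau(A_p/4)-J_\tau(A_p)\le C(1+\tau L)\le C$. By Lemma~\ref{lem:average} and Markov's inequality, there is a constant $C_1$ such that the real set
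\[
W_p=\big\{q\in p+\tfrac12A_pB\colon J_\tau(A_p/4)\le U_\tau(q)+C_1\big\}
\]
has volume at least $c|\det A_p|$. All these sets lie in a fixed bounded region. So a maximal family of pairwise disjoint sets $W_p$ has at most $\eps^{-\kappa}\exp(CL^{2/3})$ members.

Assign each $p'\in M$ to a member $W_p$ that meets $W_{p'}$. Lemma~\ref{lem:shape}(a), applied at a common point to $A_p/4$ and $A_{p'}/4$, gives
\[
\|A_p^{-1}A_{p'}\|,\ \|A_{p'}^{-1}A_p\|\le\Lambda:=\exp\big(\sqrt{4C_1/\tau}\big)\le\exp(CL^{2/3}).
\]
In the coordinates $A_p^{-1}(\cdot-p)$, the points assigned to $W_p$ thus lie in a ball of radius $\Lambda$. Choose a maximal $\Lambda^{-1}$-separated subset of them in these coordinates. It has at most $(3\Lambda^2)^k$ elements. Every assigned point lies in $p'+\Lambda^{-1}A_pB\subseteq p'+A_{p'}B$ for some chosen $p'$. The ellipsoids $p'+A_{p'}B$ form the required cover.
\end{proof}

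\subsection{The Worst Case is Typical}
The definition of $\kappa$ refers to the worst point of $M$. For a lower bound we need many points that are almost as bad.

\begin{proposition}[Many Points Have Only Small Ellipsoids]
\label{prop:typical}
For each $\delta>0$ there is $c_\delta>0$ such that, for all small $\eps$, the set $\{p\in M\colon v(p,\eps)\le\eps^{\kappa-\delta}\}$ has volume at least $c_\delta$.
\end{proposition}
\begin{proof}
Pick $p_0\in M$ with $U_0(p_0)\ge\kappa L-C$. Let $m_j$ be the maximum of $U_0$ on the closed polydisc around $p_0$ of radius $r_j=3^{-j}r/(2\sqrt k)$. Fix an integer $j_0$. By \eqref{eq:U}, some $j\in\{1,\dots,j_0\}$ has $m_{j-1}-m_j\le CL/j_0$.

After rescaling, apply Lemma~\ref{lem:average} to $m_{j-1}-U_0$, with $\zeta$ a point where $m_j$ is attained. The mean of this function over the real cube $p_0+[-r_j,r_j]^k$ is then at most $CL/j_0$. Since $M$ is a convex body, it fills a fraction of the cube that is bounded below independently of $p_0$ and $j$. By Markov's inequality, $U_0\ge\kappa L-C-CL/j_0$ on half of that part. Choose $j_0$ large in terms of $\delta$ and use Lemma~\ref{lem:shape}(b).
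\end{proof}

\section{Multicalibration Implies Learning Every Cell}
\label{sec:lower}
We place one input in each of many cells and hide a random sign there. The groups will prevent a predictor from pooling the inputs, so that its values disclose the signs. The plan follows \citet{collina}. The obstacle here is that $\Gamma$ is nonlinear, and that the inputs sharing a forecast can form a set of any shape.

Fix $\delta\in(0,1/10)$. Constants may now depend on $\delta$. We use three scales,
\[
\alpha=\eps^{1-\delta}\ \ll\ \beta=\eps^{1-2\delta}\ \ll\ \eta=\eps^{1-3\delta}.
\]

\subsection{Revealing Forecasts Require Many Samples}
Let $X$ be uniform on $[N]=\{1,\dots,N\}$, where $N\ge L^7$. Suppose we are given points $\mu_x\in M$ at distance at least $c_0>0$ from the boundary, and unit vectors $u_x$ with $\|F'(\mu_x)u_x\|\ge c_0$. Let $P_x^\pm$ be distributions with moment vectors $\mu_x\pm c_0u_x$.

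For $\sigma\in\{\pm1\}^N$ define $D_\sigma$ as follows. Given $X=x$, draw $Y$ from $P_x^+$ with probability $\frac12+\sigma_x\beta/(2c_0)$, and from $P_x^-$ otherwise. The conditional moment vector is
\[
p_x=\mu_x+\sigma_x\beta u_x,
\]
so $D_\sigma$ is regular.

Let a predictor $f$ take the value $\gamma$ with probability $\pi_\gamma>0$. Let $\nu_\gamma$ be the law of $X$ given $f(X)=\gamma$, and let $x_\gamma$ be its heaviest atom, with ties broken by index. These objects are determined by $f$ alone. We call $\gamma$ \emph{revealing} if
\[
\nu_\gamma(x_\gamma)\ge L^{-3}\qquad\text{and}\qquad\|F(p_{x_\gamma})-\gamma\|\le\beta/L .
\]

\begin{lemma}[Decoding]
\label{lem:decode}
Suppose that for every $\sigma$ a learner, given $n$ samples from $D_\sigma$, returns with probability at least $2/3$ a predictor whose non-revealing values have total probability at most $\eps^\delta$. Then $n\ge cN\beta^{-2}L^{-6}$.
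\end{lemma}
\begin{proof}
For $x=x_\gamma$, let $\hat\sigma_\gamma$ be the sign for which $F(\mu_x+\hat\sigma_\gamma\beta u_x)$ is nearer to $\gamma$. The two candidates are at least $c\beta$ apart, so $\hat\sigma_\gamma=\sigma_{x_\gamma}$ whenever $\gamma$ is revealing. Consider
\[
Z=\sum_\gamma\pi_\gamma\nu_\gamma(x_\gamma)\,\hat\sigma_\gamma\sigma_{x_\gamma}=\sum_xa_x\sigma_x .
\]
The coefficients $a_x$ are determined by $f$, and $|a_x|\le1/N$. When the learner succeeds, $Z\ge(1-\eps^\delta)L^{-3}-\eps^\delta\ge L^{-3}/2$. Hence $\E|Z|\ge L^{-3}/3$.

Now draw $\sigma$ uniformly. Condition on the sample, on the randomness of the learner, and on which of $P_x^\pm$ produced each outcome. The signs $\sigma_x$ are then independent, with means $\bar\sigma_x$ say. Suppose $x$ occurs $n_x$ times. Given the inputs, the expectation of $|\bar\sigma_x|$ is the total variation distance between $n_x$ tosses of two coins with biases $\pm\beta/(2c_0)$. By Pinsker's inequality this is at most $C\beta\sqrt{n_x}$. The conditional variance of $Z$ is at most $1/N$. Since $\E[n_x]=n/N$, we get
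\[
\E|Z|\le C\beta\sqrt{n/N}+N^{-1/2}.
\]
Comparing the two bounds proves the claim.
\end{proof}

In the next two proofs we look at one value $\gamma$ at a time and write $\nu=\nu_\gamma$. We let $\bar p_g$ be the $\nu$-average of $p_x$ over $x\in g$, and put
\[
e(g)=\nu(g)\,\|F(\bar p_g)-\gamma\|=\err(\gamma,g)/\pi_\gamma .
\]

\subsection{Swap Multicalibration Implies Revealing Forecasts}

\begin{proposition}[Lower Bound for Swap Multicalibration]
\label{prop:swap}
There is $b_0=b_0(k)$ such that $n^{\rm swap}_\Gamma(\eps,\eps^{-b_0})\ge\eps^{-(2+\kappa)+o(1)}$.
\end{proposition}
\begin{proof}
We use that $\kappa\ge1$, which is part of Proposition~\ref{prop:curv} below. Put
\[
N=\lfloor\eta^{-(\kappa-3\delta)}\rfloor,\qquad V=\eta^{\kappa-2\delta}.
\]

\emph{The inputs.} The boundary of $M$ and the zero set of $F'$ are closed null sets. Remove a fixed small neighborhood of both from the set given by Proposition~\ref{prop:typical} at scale $\eta$. Cut the rest into a bounded number of pieces of diameter at most $r/(4k)$, and keep the largest. Its volume is at least $c$. Draw $\mu_1,\dots,\mu_N$ independently and uniformly from it. Then $c_0$ and the $u_x$ exist as required, and
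\begin{equation}
\label{eq:small}
v(\mu_x,\eta)\le\eta^{\kappa-\delta}\qquad\text{for all }x .
\end{equation}

Suppose that $m_0$ of the points lie in an ellipsoid of volume at most $V$. Take $k+1$ of them that span a simplex of maximal volume. The others have barycentric coordinates in $[-1,1]$, so they lie in a set of volume at most $CV$ determined by that simplex. The probability of this event is therefore at most
\[
N^{m_0}(CV)^{m_0-k-1}\le N^{k+1}(C\eta^\delta)^{m_0-k-1},
\]
which tends to zero if the constant $m_0$ is large. We fix distinct points such that
\begin{equation}
\label{eq:sparse}
\text{every ellipsoid of volume at most $V$ contains fewer than $m_0$ of them.}
\end{equation}

\emph{The groups.} Take a prime $N'\in(N,2N]$. Consider the hash functions
\[
\chi(x)=((ax+a')\bmod N')/N',\qquad a,a'\in\{0,\dots,N'-1\}.
\]
For uniform $a,a'$ their values are pairwise independent. Let $\cG$ consist of all sets
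\[
\{x\colon\mu_x\in E,\ \chi(x)<h(\mu_x)\},
\]
where $E$ is an ellipsoid, $h$ is affine and $\chi$ is a hash function. For fixed $\chi$, each of the two conditions is a halfspace condition in dimension $O(k^2)$. So $|\cG|\le N^{O(k^2)}\le\eps^{-b_0}$ by the Sauer--Shelah lemma. All singletons are groups.

Assume $\SMC(f)\le\eps$. By Markov's inequality, all values outside a set of probability $\eps^\delta$ satisfy
\begin{equation}
\label{eq:good}
e(g)\le\alpha\qquad\text{for all }g\in\cG .
\end{equation}
We claim that \eqref{eq:good} forces $\nu$ to have an atom of mass at least $L^{-3}$. The singleton group then gives $\|F(p_{x_\gamma})-\gamma\|\le L^3\alpha\le\beta/L$, so $\gamma$ is revealing. Lemma~\ref{lem:decode} yields $n\ge\eps^{-(2+\kappa)+O(\delta)}$, and $\delta$ is arbitrary.

It remains to prove the claim. Suppose that \eqref{eq:good} holds and all atoms are smaller than $L^{-3}$.

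\emph{Step 1: an ellipsoid in which $\nu$ is spread out.} This step is a form of outlier removal \citep{blum}. For $S\subseteq[N]$ let $\vol(S)$ be the infimum of the volumes of ellipsoids containing $\{\mu_x\colon x\in S\}$. Choose $S$ to maximize
\[
\nu(S)\,\max\{\vol(S),V/2\}^{-1/L}.
\]
Comparison with $[N]$ gives $\nu(S)\ge(V/C)^{1/L}\ge c$. So $S$ has at least $cL^3$ elements, and $\vol(S)\ge V$ by \eqref{eq:sparse}.

Let $E=o+AB$ be the enclosing ellipsoid of least volume. We may assume that $S$ contains every $x$ with $\mu_x\in E$. By John's theorem $o+AB/k$ lies in the convex hull of the points, so $\|4A\|\le r$.

Put $t_x=A^{-1}(\mu_x-o)\in B$ for $x\in S$. Let $\bar t$ and $\Sigma$ be the mean and covariance of $t_x$ under $\nu'=\nu(\cdot\,|\,S)$. For a small constant $c_1$, the part of $B$ within distance $c_1$ of any hyperplane fits into an ellipsoid of half the volume of $B$. By the choice of $S$, this part has $\nu'$-mass at most $2^{-1/L}$. Hence all eigenvalues of $\Sigma$ are at least $c_1^2(1-2^{-1/L})\ge2\lambda$, where $\lambda=c/L$.

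\emph{Step 2: the group means fill a smaller ellipsoid.} Let $s\in\R^k$ with $\|s\|\le\lambda$. The affine function
\[
h(\mu_x)=\tfrac12\big(1+\langle\Sigma^{-1}s,\,t_x-\bar t\rangle\big)
\]
takes values in $[0,1]$ on $S$. It satisfies $\int h\,d\nu'=1/2$ and $\int h\cdot(t_x-\bar t)\,d\nu'=s/2$.

Form the group $g$ from $E$, $h$ and a random hash function. Its membership indicators are pairwise independent with means $h(\mu_x)+O(1/N)$, and the atoms of $\nu'$ are $O(L^{-3})$. By Chebyshev's inequality, some hash function gives $\nu'(g)=\frac12+O(L^{-3/2})$ and makes the average of $t_x$ over $g$ equal to $\bar t+s'$, where $\|s'-s\|\le CL^{-3/2}$.

Let $m=o+A\bar t$, which lies in $M$. Then $\|\bar p_g-(m+As')\|\le\beta$ and $\nu(g)\ge c$. So \eqref{eq:good} gives
\[
\|F(m+As')-\gamma\|\le C\beta .
\]

\emph{Step 3: $F$ is almost constant on $E$.} Let $w=\omega(m,3\lambda A)$. By Cauchy's estimate, $s\mapsto F(m+As)$ is $(w/\lambda)$-Lipschitz on $2\lambda B$. Together with Step~2 this gives
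\[
\omega_\R(m,\lambda A)\le C\beta+CL^{-1/2}w .
\]
Lemma~\ref{lem:bernstein} gives $w\le C\omega_\R(m,\lambda A)$. The last term can thus be absorbed, and $\omega_\R(m,\lambda A)\le C\beta$. A second application of Lemma~\ref{lem:bernstein} gives $\omega(m,4A)\le CL^C\beta\le\eta$.

For $x\in S$ we have $\mu_x=m+4At$ with $\|t\|\le1/2$. So $\omega(\mu_x,A)\le\eta$ by \eqref{eq:recenter}, and $|\det A|\le\eta^{\kappa-\delta}$ by \eqref{eq:small}. Then $E$ has volume at most $C\eta^{\kappa-\delta}<V$, which contradicts Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Corollary~\ref{cor:upper} to the cover of Proposition~\ref{prop:cover} intersected with $M$, and rescale $\eps$ by a constant. The lower bound is Proposition~\ref{prop:swap}.
\end{proof}

\subsection{When Ordinary Multicalibration Implies Revealing Forecasts}
In the ordinary error, one group has to expose many forecast values at once. We cannot fit an ellipsoid to each value separately. Definite curvature makes this unnecessary, because it dictates the shape of the cells in advance. We use random signs on dyadic pieces, a device employed by \citet{collina} for real-valued elicitable properties.

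\begin{proposition}[Lower Bound for Ordinary Multicalibration]
\label{prop:ordinary}
We have $n_\Gamma(\eps,\eps^{-(k+1)})\ge\eps^{-(2+d+\rho_+/2)+o(1)}$.
\end{proposition}
\begin{proof}
We write $\lessapprox$ for inequality up to a factor $L^{C}$.

\emph{The inputs.} Choose $q_0$, $\lambda$ and a subspace $W\subseteq T_{q_0}$ of dimension $\rho_+$ on which $Q_{q_0,\lambda}$ is positive definite. We work inside the affine space $q_0+(W\oplus T_{q_0}^\perp)$. On this space the function
\[
R(q)=\langle\lambda,F(q)\rangle+C_2\|F(q)-F(q_0)\|^2
\]
has a positive definite Hessian at $q_0$ if $C_2$ is large. So it is strongly convex on a small ball around $q_0$.

Suitable $d$ components of $F$, together with the orthogonal projection to $W$, form a coordinate chart near $q_0$. Let the $\mu_x$ be the points in a still smaller ball whose coordinates lie in $\eta\mathbb Z^d\times\sqrt\eta\,\mathbb Z^{\rho_+}$. Their number $N$ is of order $\eta^{-(d+\rho_+/2)}$. For $x\ne x'$,
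\begin{equation}
\label{eq:separated}
\|F(\mu_x)-F(\mu_{x'})\|\ge\eta\qquad\text{or}\qquad\|\mu_x-\mu_{x'}\|\ge\sqrt\eta .
\end{equation}
Let all $u_x$ equal one unit vector in $T_{q_0}^\perp$. Then the $p_x$ lie in the ball where $R$ is strongly convex.

\emph{The groups.} The \emph{features} of $x$ are the $k+l$ coordinates of $\mu_x$ and $F(\mu_x)$. A \emph{box} is a set of inputs obtained by restricting each feature to an interval. Sort the inputs by each feature. Choosing for each feature one level of the dyadic subdivision of the ranks defines a partition of $[N]$. There are at most $L^C$ such partitions, and every box is a disjoint union of at most $L^C$ of their parts.

For each partition, label its nonempty parts by distinct elements of $\mathbb F_2^j$, where $2^j\le2N$. Every character of $\mathbb F_2^j$ then defines a function $\xi\colon[N]\to\{\pm1\}$. Let $\cG$ consist of all sets $\{\xi=1\}$ and $\{\xi=-1\}$. It contains $[N]$, and $|\cG|\le NL^C\le\eps^{-(k+1)}$.

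Assume $\MC(f)\le\eps$. By Markov's inequality, all values outside a set of probability $\eps^\delta$ satisfy
\begin{equation}
\label{eq:good2}
e([N])+\sum_{\text{partitions}}\E_\xi\big[e(\{\xi=1\})+e(\{\xi=-1\})\big]\lessapprox\alpha,
\end{equation}
where $\xi$ is a uniformly random character. We show that these values are revealing. Lemma~\ref{lem:decode} then completes the proof, as $\delta$ is arbitrary.

\emph{Step 1: linearization.} Let $m=\bar p_{[N]}$, and let $g_\pm=\{\xi=\pm1\}$. Strong convexity, and the fact that $R$ is a Lipschitz function of $F$, give
\[
\sum_\pm\nu(g_\pm)\|\bar p_{g_\pm}-m\|^2\le C\sum_\pm\nu(g_\pm)\big(R(\bar p_{g_\pm})-R(m)\big)\le C\big(e(g_+)+e(g_-)+e([N])\big).
\]
Put $a(q)=F(m)-\gamma+F'(m)(q-m)$. For $g=g_\pm$, Taylor's theorem and $\nu(g)\le1$ yield
\[
\Big\|\int_ga(p_x)\,d\nu\Big\|\le e(g)+C\nu(g)\|\bar p_g-m\|^2,\qquad\Big\|\int_g(p_x-m)\,d\nu\Big\|^2\le\nu(g)\|\bar p_g-m\|^2 .
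\]
By \eqref{eq:good2}, every partition thus satisfies $\E_\xi\|\int\xi\,a(p_x)\,d\nu\|\lessapprox\alpha$ and $\E_\xi\|\int\xi\,(p_x-m)\,d\nu\|\lessapprox\sqrt\alpha$. The indicator of a part $I$ equals $\E_\xi[\xi(I)\,\xi]$. Summing over parts, we obtain for every box $I$
\begin{equation}
\label{eq:boxes}
\Big\|\int_Ia(p_x)\,d\nu\Big\|\lessapprox\alpha,\qquad\Big\|\int_I(p_x-m)\,d\nu\Big\|\lessapprox\sqrt\alpha .
\end{equation}

\emph{Step 2: localization.} Apply the second bound to the boxes on which a given coordinate of $\mu_x-m$ has a given sign. Since $\|p_x-\mu_x\|=\beta\le\sqrt\alpha$, we get $\int\|\mu_x-m\|\,d\nu\lessapprox\sqrt\alpha$. Hence a cube around $m$ of radius $\lessapprox\sqrt\alpha$ defines a box $I_0$ with $\nu(I_0)\ge0.9$. For $x\in I_0$,
\begin{equation}
\label{eq:taylor}
\|a(p_x)-(F(p_x)-\gamma)\|\lessapprox\alpha,\qquad\text{and so}\qquad\|a(p_x)-(F(\mu_x)-\gamma)\|\le C\beta .
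\end{equation}
Split $I_0$ by the sign of one coordinate of $F(\mu_x)-\gamma$, and apply the first bound of \eqref{eq:boxes} to both halves. Summing over coordinates gives $\int_{I_0}\|F(\mu_x)-\gamma\|\,d\nu\le C\beta$. So the inputs in $I_0$ with $\|F(\mu_x)-\gamma\|\le10C\beta$ have mass at least $0.8$.

By \eqref{eq:separated} there is only one such input, and it must be $x_\gamma$. The singleton $\{x_\gamma\}$ is a box. Hence \eqref{eq:boxes} and \eqref{eq:taylor} give $\|F(p_{x_\gamma})-\gamma\|\le L^C\alpha\le\beta/L$, and $\gamma$ is revealing.
\end{proof}

\section{Curvature as the Cost of Calibration}
\label{sec:curv}
It remains to compute $\kappa$. We need the classical theorem on relative nullity \citep[Chapter~7]{dajczer}. Suppose that the kernel $N_p$ of the second fundamental form of a smooth submanifold of $\R^k$ has constant dimension near $p$. Then the submanifold contains a neighborhood of $p$ in $p+N_p$, and its tangent space is constant on that neighborhood.

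\begin{proposition}[Curvature Bounds the Calibration Dimension]
\label{prop:curv}
We have $d+\rho/2\le\kappa\le d+\rho^*/2$.
\end{proposition}
\begin{proof}
Choose $p$ and $\lambda$ such that $Q=Q_{p,\lambda}$ has rank $\rho$. Let $A$ compete in the definition of $v(p,\eps)$, and put $E=AB$. By Lemma~\ref{lem:bernstein} and Cauchy's estimates, $\|F'(p)u\|\le C\eps$ and $\|F''(p)[u,u]\|\le C\eps$ for all $u\in E$.

The first bound shows that the projection of $E$ to $T_p^\perp$ has volume at most $C\eps^d$. Next project $E\cap T_p$ to the orthogonal complement of $\ker Q$ in $T_p$. There $Q$ is represented by an invertible $\rho\times\rho$ matrix $Q_0$. The projection is the image of the unit ball under a matrix $A_0$ with $\|A_0^\top Q_0A_0\|\le C\eps$, so $|\det A_0|\le C\eps^{\rho/2}$.

The volume of an ellipsoid is at most the volume of a projection times that of the complementary central section. Using this twice gives $v(p,\eps)\le C\eps^{d+\rho/2}$. This proves the first inequality.

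For the second, recall that the rank of an analytic matrix function is locally constant outside a null set. So for almost every $p\in M$, the derivative has rank $d$ near $p$ and $\dim N_p$ is constant near $p$. By the theorem on relative nullity, $F(p+u)=F(p)$ and $\ker F'(p+u)=T_p$ for all small $u\in N_p$. For small $w\in T_p$ and $z\in T_p^\perp$, Taylor's theorem at $p+u$ then gives
\[
\|F(p+u+w+z)-F(p)\|\le C(\|z\|+\|w\|^2).
\]
Consider the ellipsoid with semi-axes of order $1$ in $N_p$, of order $\sqrt\eps$ in the rest of $T_p$, and of order $\eps$ in $T_p^\perp$. It shows that $v(p,\eps)\ge c_p\,\eps^{d+\rho^*/2}$ with $c_p>0$. If $\kappa-\delta>d+\rho^*/2$ held for some $\delta>0$, the volume in Proposition~\ref{prop:typical} would tend to zero by dominated convergence. This is a contradiction.
\end{proof}

Theorem~\ref{thm:curv} is the conjunction of Propositions~\ref{prop:ordinary} and~\ref{prop:curv}.

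\subsection{Convex Level Sets Give the Smallest Exponent}

\begin{corollary}[A Gap Above Convex Level Sets]
\label{cor:flat}
Let $\Gamma$ be an analytic property of rank $d$.
\begin{enumerate}
    \item[(a)] If $\rho=0$, ordinary and swap multicalibration both have exponent $d+2$. This is the case whenever $\Gamma$ has convex level sets.
    \item[(b)] If $\rho\ge1$, both need at least $\eps^{-(d+5/2)+o(1)}$ samples.
    \item[(c)] If $\Gamma$ is real-valued and $F'$ has no zero in $M$, then $\rho=0$ if and only if $\Gamma$ has convex level sets.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\rho=0$, then $\rho_+=\rho^*=0$. If $\rho\ge1$, then $\rho_+\ge1$, since $\lambda$ may be replaced by $-\lambda$. A convex set that is a manifold near $p$ is flat there. Now (a) and (b) follow from Theorems~\ref{thm:main} and~\ref{thm:curv}.

For (c), let $\rho=0$. Then the level sets are locally hyperplanes in the interior of $M$. So all derivatives of $F$ at $p$ in a direction $u\in\ker F'(p)$ vanish. By continuity this holds for all $p\in M$. Suppose $F(q)=F(q')$. By Rolle's theorem, $q'-q\in\ker F'(p)$ at some point $p$ of the segment from $q$ to $q'$. By analyticity $F$ is constant on that segment.
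\end{proof}

\subsection{Bayes Risks Can Be Cheaper than Bayes Pairs}
\citet{derr} link self-realization to precise loss estimation through the Bayes pair, which consists of the optimal action and the Bayes risk $\min_a\E_P[\ell(Y,a)]$. Our results give the cost of making the risk forecast alone realize itself.

\begin{corollary}[Bayes Risks]
\label{cor:bayes}
If an analytic property is a Bayes risk, ordinary and swap multicalibration both have exponent $3+\rho/2$.
\end{corollary}
\begin{proof}
The function $F$ is real-valued and concave, so $\rho_+=\rho=\rho^*$.
\end{proof}

\begin{example}[Moments and Entropies]
Let $\Y=[0,1]$ and write $m_j=\E[Y^j]$. The level sets of the variance $m_2-m_1^2$ are parabolas, so $\rho=1$. The mean--variance pair has $d=2$ and convex level sets.

The $j$-th central moment equals $m_j+h(m_1,\dots,m_{j-1})$, where $h$ is affine once $m_1$ is fixed. So the Hessian of $h$ has rank at most $2$. For $j\ge3$ its entry at $(m_1,m_{j-1})$ is $-j$ and its entry at $(m_{j-1},m_{j-1})$ is $0$. Thus $\rho=2$ and $\rho_+=1$ for every $j\ge3$. The same values hold for the covariance $\E[Y_1Y_2]-\E[Y_1]\E[Y_2]$ on $[0,1]^2$.

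On $K$ classes the Gini entropy has a negative definite Hessian. So does the Shannon entropy, which is analytic if the class probabilities are bounded away from zero. In both cases $\rho=K-2$.
\end{example}

The method reaches beyond functions of finitely many expectations. Fix $\theta\in(0,1)$. The conditional value at risk is the Bayes risk of the loss $\ell(y,a)=a+(y-a)_+/\theta$.

\begin{corollary}[Conditional Value at Risk]
\label{cor:cvar}
Let $\cP$ be the distributions on $[0,3]$ whose density is bounded by a fixed constant that is at least $1$. Ordinary and swap multicalibration of the conditional value at risk both have exponent $7/2$.
\end{corollary}
\begin{proof}
The function $a\mapsto\E_P[\ell(Y,a)]$ has a uniformly Lipschitz derivative, which vanishes at a minimizer in $[0,3]$. So its minimum over a grid of spacing $\sqrt\eps$ is within $C\eps$ of $\Gamma(P)$.

Form one cell for each grid point $a$ and each multiple $\gamma$ of $\eps$ in a suitable bounded interval. It contains the $P$ for which $a$ is optimal on the grid and $|\E_P[\ell(Y,a)]-\gamma|\le\eps$. There are $O(\eps^{-3/2})$ cells. The function $\ell(\cdot,a)-\gamma-\eps$ and the functions $\gamma-\eps-\ell(\cdot,a')$, for $a'$ on the grid, satisfy (i) and (ii) of Proposition~\ref{prop:upper}. This proves the upper bound.

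For the lower bound, consider mixtures of the uniform distributions on $[0,1]$, $[1,2]$ and $[2,3]$. Let their weights $(p_1,p_2,p_3)$ range over a small triangle on which $p_3<\theta<p_2+p_3$. Direct integration gives
\[
\Gamma=2+\frac1{2\theta}\Big(p_3-\frac{(\theta-p_3)^2}{p_2}\Big).
\]
This is an analytic property on three outcomes. Its level sets are arcs of the conics $p_2(p_3-s)=(\theta-p_3)^2$ with $s<\theta$. These are nondegenerate, so $\rho_+=1$. A learner for the conditional value at risk yields a learner for this property, by replacing each of the three outcomes with a uniform draw from its interval. Theorem~\ref{thm:curv} applies.
\end{proof}

\section{Conclusion}
We set out to find how much data self-realization requires. For an analytic property and the swap error, the answer is about $\eps^{-2}$ observations for each convex cell on which the property is almost constant, and the number of cells is $\eps^{-\kappa+o(1)}$. The lesson for a forecaster is concrete. An auxiliary forecast that only serves to make a real-valued property calibrated needs accuracy $\sqrt\eps$ in each curved direction, rather than accuracy $\eps$.

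Several questions remain. For ordinary multicalibration our bounds meet when $\kappa=d+\rho_+/2$, but they leave a gap for saddle-shaped level sets such as those of the covariance. We determine exponents and not the lower-order factors. Our constants depend on $\Gamma$, so the results concern a fixed property as $\eps\to0$. Our predictors are randomized. Finally, Corollary~\ref{cor:cvar} treats one property outside the analytic class, and a general theory for such properties is open.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\textbf{Property} & $\kappa$ & Swap & Ordinary\\ \hline
Mean & $1$ & $3$ & $3$\\
Variance & $3/2$ & $7/2$ & $7/2$\\
Conditional value at risk, bounded densities & -- & $7/2$ & $7/2$\\
Mean and variance jointly & $2$ & $4$ & $4$\\
Covariance, central moments of order $\ge3$ & $2$ & $4$ & in $[7/2,4]$\\
Entropy on $K$ classes & $K/2$ & $2+K/2$ & $2+K/2$\\
Full distribution on $K$ classes & $K-1$ & $K+1$ & $K+1$\\ \hline
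Rank $d$ with convex level sets & $d$ & $d+2$ & $d+2$\\
Any analytic Bayes risk & $1+\rho/2$ & $3+\rho/2$ & $3+\rho/2$\\
Any analytic property & $\kappa$ & $2+\kappa$ & at most $2+\kappa$
\end{tabular}
\caption{Exponents of $1/\eps$ in the sample complexity of multicalibration. The rate for the mean is due to \citet{collina}. Joint calibration of multilevel properties, such as the mean and variance, is the subject of \citet{lu}.}
\label{tab}
\end{table}

\appendix

\section{Proofs of the Analytic Lemmas}
\label{app}
The first proof uses the ideal generated by the Taylor coefficients, following \citet{francoise}. It relies on two facts from \citet[Chapter~II]{gunning}. First, the ring of holomorphic germs at a point is Noetherian. Second, Cartan's division theorem with bounds holds. It says that, given germs $f_1,\dots,f_m$, there are arbitrarily small polydiscs around the point, each with a constant $C$, with the following property. Every $f$ that is holomorphic near the closed polydisc, and whose germ lies in the ideal $(f_1,\dots,f_m)$, can be written on the polydisc as $\sum_ib_if_i$ with $\sup|b_i|\le C\sup|f|$.

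\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
Write $F(p+u)-F(p)=\sum_{j\ge1}a_j(p,u)$, where $a_j$ is homogeneous of degree $j$ in $u$. Fix $p_0\in M$. The components of all $a_j$ generate an ideal of germs at $(p_0,0)$, and those with $j\le j_0$ already generate it for some $j_0$. On a small polydisc around $(p_0,0)$, Cauchy's estimates give $\sup\|a_j\|\le C4^{-j}$. So the division theorem yields, on such a polydisc,
\begin{equation}
\label{eq:bautin}
\|a_j(p,u)\|\le C4^{-j}\max_{i\le j_0}\|a_i(p,u)\|\qquad\text{for all }j\ge1 .
\end{equation}
By compactness of $M$ we may choose $j_0$, $C$ and $r$ so that \eqref{eq:bautin} holds for all $p\in M$ and $\|u\|\le r$.

Let $u=At$ with $t\in B$, and let $m$ be the maximum in \eqref{eq:bautin}. By equivalence of norms on polynomials of degree at most $j_0$,
\[
\sup_{s\in[-\lambda,\lambda]}\Big\|\sum_{j\le j_0}a_j(p,u)s^j\Big\|\ge c\,m\lambda^{j_0}.
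\]
By \eqref{eq:bautin}, the terms with $j>j_0$ contribute at most $Cm\lambda^{j_0+1}$. Hence $\omega_\R(p,\lambda A)\ge c\,m\lambda^{j_0}$ for all $\lambda$ below a constant. By monotonicity the same holds for all $\lambda\le1$, with a smaller $c$. Thus
\[
\|a_j(p,At)\|\le C4^{-j}\lambda^{-j_0}\omega_\R(p,\lambda A)\qquad\text{for real }t\in B .
\]

Now let $t=t_1+it_2$ be complex with $\|t\|\le1$. The vectors $t_1\cos\vartheta+t_2\sin\vartheta$ lie in $B$. The coefficient of $e^{-ij\vartheta}$ in the trigonometric polynomial $a_j(p,A(t_1\cos\vartheta+t_2\sin\vartheta))$ is $2^{-j}a_j(p,At)$. So the last display holds for complex $t$ with $2^{-j}$ in place of $4^{-j}$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
It suffices to treat $k=1$ and to apply the result to one variable after another. By the Riesz decomposition, $h$ is the sum of a nonnegative harmonic function and a potential $\int\mathsf G(\cdot,w)\,d\mu(w)$. Here $\mathsf G\ge0$ is the Green function of the disc of radius $3$, and $\mu\ge0$.

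The claimed inequality holds for the harmonic part by Harnack's inequality. It also holds for $\mathsf G(\cdot,w)$, uniformly in $w$. Indeed, for $|w|\le2$ the mean of $\mathsf G(\cdot,w)$ over $[-1,1]$ is bounded above, and $\mathsf G(\zeta,w)$ is bounded below by a positive constant. For $|w|>2$ the function $\mathsf G(\cdot,w)$ is positive and harmonic on the disc of radius $2$, so Harnack's inequality applies again. Integrating against $\mu$ finishes the proof.
\end{proof}

\end{document}
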